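\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rema}{Remark}[section]
\newenvironment{dem}{\noindent \bf Proof: \rm}{$\quad\Box$\medskip}
\def\UN{\mathbf{1}}

\begin{document}
\title{Safety areas at horizon $h$ from exchangeable transitions:\\ sharp validity, exact level and efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract}\\
We study how to find, from $n$ steps of an epidemic, a set that the infection is unlikely to reach $h$ steps later. The advance may be measured by any fixed function $f$ of the next $h$ transitions, and the past and future transitions are assumed exchangeable. We replay every ordered choice of $h$ distinct past transitions and take as margin the upper $\beta$-quantile of the resulting values of $f$. For small $\rho=h/n$ we prove the following.
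\begin{itemize}
\item[$i$)] For every $f$, the margin is exceeded with probability at most
$$\beta+(1-\beta+o(1))\,\rho\,\frac{\log(1/\rho)}{\log\log(1/\rho)}.$$
This comes from an explicit inequality, which also covers environments with observed, recurring regimes. If $h\ge\log(1/\rho)$, the bound is attained, already by sums of exchangeable radii.
\item[$ii$)] In the absence of ties, a randomized modification of the margin is exceeded with probability exactly $\alpha$, for any prescribed $\alpha$ and all sufficiently small $\rho$.
\item[$iii$)] For i.i.d.\ transitions and $f$ with a continuous law, both margins are efficient. The root mean square deviation of their conditional risk from the nominal level is locally minimax among all margins, up to $O(\rho^{3/5})$.
\end{itemize}
No moment, smoothness or monotonicity condition is used.

\section{Introduction}

Marr\'on and Tablar \cite{MT} call {\it safety area} a set, built from the observed course of an epidemic, that the infection will reach only with small probability. They pose the problem for an arbitrary horizon $h$, and they treat $h=1$ for kernels supported on balls. A method for longer horizons has to meet two demands:
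\begin{itemize}
\item[a)] Its level must hold for the sample at hand, whatever the law of the transitions and however they combine. A few long trips may decide the outcome, so no limit law can be taken for granted.
\item[b)] It must use the data well. A record of $n$ steps contains only $n/h$ disjoint stretches of length $h$, and a method that looks only at these can be very noisy.
\end{itemize}

In the model of \cite{MT} the incidence evolves by
$$\mu_{i}(A)=\int \pi_{i}(A;s)\,\mu_{i-1}(ds),\qquad \pi_i=\Pi(\xi_i,Y_i),$$
where $\xi$ is i.i.d.\ and independent of the environment $Y$. The support of $\mu_i$ is $S_i$. We keep from step $i$ a {\it record} $X_i$, which is a function of $\pi_i$ with values in a Polish space $E$. We put $N=n+h$, fix a measurable {\it score} $f:E^h\to\mathbb R$, and write
$$R=f(X_{n+1},\dots,X_N).$$
We consider families of sets $K(\delta)$, known at time $n$, such that
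\begin{equation}\label{score}
K(\delta)\cap S_{n+h}\ne\emptyset\ \Longrightarrow\ R>\delta .
\end{equation}

\begin{rema}\label{examples}
{\rm Three instances of (\ref{score}) are the following.
\begin{itemize}
\item The kernels are supported on balls of radius $r_i$, as in \cite{MT}. Take $X_i=r_i$, which is read from the diameters of $S_{i-1}$ and $S_i$. Then $f$ is the sum, and $K(\delta)$ is the set of points at distance more than $\delta$ from $S_n$.
\item $S_i=S_{i-1}+Z_i$ in $\mathbb R^d$, with $Z_i$ compact and of any shape. Let $H_S$ be the support function of $S$ and $X_i=H_{S_i}-H_{S_{i-1}}=H_{Z_i}$. For a fixed continuous profile $c$, take $f(x_1,\dots,x_h)=\max_{|v|=1}(\sum_jx_j(v)-c(v))$. Then $K(\delta)$ consists of the points $s$ with $\langle s,v\rangle>H_{S_n}(v)+c(v)+\delta$ for some unit vector $v$.
\item The sites form a finite network with arbitrary links, and the kernels $X_i=\pi_i$ are recorded as mobility data. An outbreak starts at time $n$ from a given measure $\nu$. For a fixed ranking $D$ of the sites, let $f(x_1,\dots,x_h)$ be the maximum of $D$ on the support of $\nu x_1\cdots x_h$, and $K(\delta)=\{D>\delta\}$. This score is nonlinear and depends on the order of the steps.
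\end{itemize}}
\end{rema}

Our hypothesis is:
\begin{itemize}
\item[(E)] There are known labels $y_1,\dots,y_N$, called {\it regimes}, such that the law of $(X_1,\dots,X_N)$ is invariant under the permutations that preserve the labels.
\end{itemize}
Let $n_y$ and $h_y$ count the past and the future steps with label $y$, and put
$$\rho=\max_{y:\,h_y\ge1}h_y/n_y .$$
We always assume $\rho\le1$. With one regime, (E) is exchangeability and $\rho=h/n$.

\begin{rema}
{\rm In the model above, (E) holds conditionally on $Y$, with $y_i=Y_i$. So $Y$ may have any dynamics, provided that it is observed and that its future values have occurred often enough in the past. If those values are not known at time $n$, one takes the largest of our margins over the possible scenarios. We do not treat a hidden, non-exchangeable environment.}
\end{rema}

The aim of this paper is to meet a) and b) at once, for every score. We do it by recombining the past transitions in all possible ways.

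For $h=1$, order statistics give exact levels; this is the method of Wilks \cite{wilks} and of conformal prediction \cite{VGS}. For $h>1$ it can be applied to disjoint blocks, which meets a) but in general not b). Lee, Tchetgen Tchetgen and Dobriban \cite{LTD} discuss that baseline. They propose a rank method for scores that are monotone functions of real one-step scores, and it allows larger $h$ than ours. Consecutive overlapping windows lose $O(h/n)$ in level, by the results of Barber and Pananjady \cite{BP}; see also He and Yang \cite{HY} on multi-step conditional coverage.

The quantile over all recombinations is the subsampling quantile of Politis and Romano \cite{PR}, or $U$-quantile \cite{CS}. Those works give asymptotic results under regularity conditions. For an arbitrary score we know of two finite-sample guarantees. Averaging conformal $p$-values costs a factor $2$ in the level \cite{rusch}. Hoeffding's bounds for $U$-statistics \cite{H63} cost a term of order $\sqrt\rho$, which is the analogue of the correction in \cite[Theorem 2.1]{MT}. We show that the true cost is almost linear in $\rho$. The main tool is the spectrum of the Kneser graph, which Lov\'asz \cite{lovasz} used to prove the Erd\H os--Ko--Rado theorem.

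We close with some notation:
\begin{itemize}
\item $L=\log(1/\rho)/\log\log(1/\rho)$.
\item The symbols $o$ and $O$ refer to $\rho\to0$ at a fixed level. They are uniform in $h$, in $f$ and in the law of the records.
\item $C$ denotes constants that depend only on the level.
\item $\|\cdot\|_2$ is the $L^2$ norm, and $(x)_b=x(x-1)\cdots(x-b+1)$.
\end{itemize}

\section{Main results}

\begin{defi}
A margin $\delta$ is a function of $X_1,\dots,X_n$, possibly randomized. It has level $\alpha$ if $P(R>\delta)\le\alpha$. By (\ref{score}), $K(\delta)$ is then a safety area of level $\alpha$ at horizon $h$.
\end{defi}

A {\it replay} is a tuple $(i_1,\dots,i_h)$ of distinct indices in $\{1,\dots,n\}$ with $y_{i_j}=y_{n+j}$ for every $j$. Its score is $f(X_{i_1},\dots,X_{i_h})$. For $0<\beta<1$, the {\it replay margin} of order $\beta$ is
$$\hat\delta_\beta=\min\{t:\ \mbox{the proportion of replays with score}>t\mbox{ is at most }\beta\}.$$
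It is the score of some replay, so it is finite. If $\hat p$ is the proportion of replays with score at least $R$, then
\begin{equation}\label{equiv}
R>\hat\delta_\beta\iff\hat p\le\beta .
\end{equation}

We use the following lemma, which is proved in the Appendix.

\begin{lem}\label{kneser}
Let $I_y$ be finitely many disjoint sets, of sizes $n_y+h_y$, with $1\le h_y\le\rho n_y$ and $\rho\le1$. Let $\Omega$ be the family of subsets of $\bigcup I_y$ having exactly $h_y$ elements in each $I_y$, with the uniform law. For $\phi:\Omega\to[0,1]$ with mean $u>0$, let $M\phi(F)$ be the mean of $\phi$ over the members of $\Omega$ disjoint from $F$. Then, for $a>0$ with $a\ge1-u$, and for $t>0$,
$$P\left(M\phi\le u-\rho(1+\rho)at-\rho^{4/3}\right)\le\left(\frac{eu}{at}\right)^t+\rho^{4/3}.$$
\end{lem}

\begin{theo}\label{valid}
Assume (E). Let $0<\beta<1$, $1-\beta\le a\le1$, $t>0$, and $u=\beta+\rho(1+\rho)at+\rho^{4/3}$. Then, for every score,
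\begin{equation}\label{explicit}
P(R>\hat\delta_\beta)\le u+\rho^{4/3}+\left(\frac{eu}{at}\right)^t .
\end{equation}
In particular,
\begin{equation}\label{asym}
P(R>\hat\delta_\beta)\le\beta+(1-\beta+o(1))\rho L .
\end{equation}
Moreover, if $\rho$ is below an absolute constant, then for all $\beta$
\begin{equation}\label{twosided}
P(R>\hat\delta_\beta)\le\beta+2\rho L,\qquad P(R\ge\hat\delta_\beta)\ge\beta-2\rho L .
\end{equation}
\end{theo}

\begin{dem}
We may assume $u<1$. By (E), we may apply to the records an independent uniform permutation that preserves the labels, and then condition on their original values.

Call a tuple of distinct indices in $\{1,\dots,N\}$ admissible if its labels are $y_{n+1},\dots,y_N$, in this order. The future is now a uniform admissible tuple. Its underlying set $F$ is uniform on $\Omega$, and the replays are the admissible tuples disjoint from $F$.

Choose $c\in\mathbb R$ and $\gamma\in[0,1]$ so that
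$$\chi=\UN_{\{f>c\}}+\gamma\,\UN_{\{f=c\}}$$
has mean $u$ over all admissible tuples. Let $\phi(F)$ be the mean of $\chi$ over the admissible orderings of $F$. If $R>c$, then $\chi$ equals $1$ at the future tuple. If $R\le c$, every replay with $\chi>0$ has score at least $R$, so $\hat p\ge M\phi(F)$. Therefore
$$P(\hat p\le\beta)\le u+P(M\phi\le\beta),$$
and (\ref{explicit}) follows from (\ref{equiv}) and Lemma \ref{kneser}.

For $t=(1+\epsilon)L$ we have $t\log t=(1+\epsilon+o(1))\log(1/\rho)$, so the last term of (\ref{explicit}) is $o(\rho)$. The choice $a=1-\beta$, with $\epsilon$ arbitrarily small, gives (\ref{asym}). The choice $a=1$, $\epsilon=1/2$ gives the first inequality of (\ref{twosided}), uniformly in $\beta$.

If $R<\hat\delta_\beta$, the proportion of replays with score at most $R$ is less than $1-\beta$. The first inequality, applied to $-f$ and $1-\beta$, then gives the second.
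\end{dem}

\begin{rema}
{\rm For small $\rho$, the margin $\hat\delta_{\alpha-2\rho L}$ has level $\alpha$. In practice one uses (\ref{explicit}). For $\rho=1/500$, taking $t=3$ and $a=1-\beta$ shows that $\beta=0.043$ has level $0.05$.

It is not necessary to enumerate the replays. Draw $m$ of them, uniformly and independently, and take the $j$-th largest score. Given $\hat p$, this margin is exceeded with probability $P(B>\hat p)$, where $B$ is an independent ${\rm Beta}(j,m+1-j)$ variable. By (\ref{twosided}) it has level $j/(m+1)+2\rho L$.}
\end{rema}

The logarithmic factor is not an artifact of the proof. It is present in the ball model of \cite{MT}.

\begin{theo}\label{sharp}
Fix $0<\beta<1$. Let there be one regime, let $f$ be the sum of $h$ positive radii, and let $\rho\to0$ with $h\ge\log(1/\rho)$. Then
$$\sup_{\rm exchangeable}P(R>\hat\delta_\beta)=\beta+(1-\beta+o(1))\rho L,$$
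$$\sup_{\rm i.i.d.}P(R>\hat\delta_\beta)\ge\beta+\tfrac12(1-\beta+o(1))\rho L .$$
\end{theo}

\begin{dem}
The upper bound is (\ref{asym}). For the lower bounds, fix $0<\kappa<1$ and put
$$\ell=\log(1/\rho),\qquad m=\lfloor\kappa L\rfloor,\qquad\lambda=-\log(1-\beta).$$
We use the populations of Lemma \ref{example} in the Appendix. They have $U$ entries equal to $1$, $D$ entries in $(-m,-m+1)$, and all other entries equal to $0$. Adding $m$ to every entry gives positive radii and does not change the event $\{R>\hat\delta_\beta\}$. As in that lemma, $p(t)$ is the proportion of $h$-subsets with sum at least $t$.

{\it Exchangeable radii.} Take $D=\lceil\rho^{-1}\ell^{-4}\rceil$ negative entries as in the lemma, start from $U=0$, and turn zeros into ones, one at a time. Each change raises $p(1)$ by at most $h/N\le\rho$. Also, $p(1)$ is within $\rho D=o(1)$ of the proportion of subsets that contain a one. Stop just before $p(1)$ exceeds $\beta-\rho\ell$. Then $p(1)\ge\beta-\rho\ell-\rho$, and $\rho U\to\lambda$.

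A subset with exactly one negative entry and exactly $m$ ones has its sum in $(0,1)$. The proportion of such subsets is
$$\omega=D\binom Um\frac{(h)_{m+1}}{(N)_{m+1}}\prod_{s=0}^{U+D-m-2}\left(1-\frac{h-m-1}{N-m-1-s}\right).$$
The product is bounded below, and $m=o(h)$. So $\omega\ge\ell^{-4}(Cm)^{-m}/C=\rho^{\kappa+o(1)}$. It follows that $p(0+)\ge p(1)+\omega\ge\beta+\rho\ell$.

Lemma \ref{example} now applies. A uniform permutation of this population gives
$$P(R>\hat\delta_\beta)\ge\beta+(1-\beta-o(1))\kappa\rho L,$$
and we let $\kappa\uparrow1$.

{\it I.i.d.\ radii.} Let $\kappa<1/2$. Let each entry be $1$ with probability $p_1$, uniform on $(-m,-m+1)$ with probability $p_2=1/(h\ell^4)$, and $0$ otherwise. The probability $P(R\ge1/2)$ is continuous in $p_1$ and is within $\ell^{-4}$ of $1-(1-p_1)^h$. Choose $p_1$ so that it equals $\beta$. Then $hp_1\to\lambda$.

The event of exactly one negative entry and exactly $m$ ones has probability
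$$\omega=hp_2\binom{h-1}{m}p_1^m(1-p_1-p_2)^{h-1-m}\ge\rho^{\kappa+o(1)},$$
and on it $R$ is uniform on $(0,1)$. Hence $P(R\ge1)\le\beta-\omega/2$ and $P(R>0)\ge\beta+\omega/2$.

In a sample of size $N$, the quantities $p(1)$ and $p(0+)$ are $U$-statistics of degree $h$ with these two means. By \cite[Section 5]{H63}, each deviates from its mean by $\omega/4$ or more with probability at most $2\exp(-\lfloor N/h\rfloor\omega^2/8)$. This is $o(\rho)$ because $\kappa<1/2$. By Chernoff's bound, with probability $1-o(\rho)$ we also have $|U-Np_1|\le\rho^{-2/3}$ and $\rho D\le2\ell^{-4}$. The condition of rational independence holds almost surely.

So the sample satisfies the hypotheses of Lemma \ref{example} with probability $1-o(\rho)$. We condition on the unordered sample, apply the lemma, and let $\kappa\uparrow1/2$.
\end{dem}

Next we remove the error in the level altogether. From now on there is one regime. The idea is to estimate that error without bias, and to cancel it with a block margin that is rarely used. This is possible because (\ref{twosided}) holds for every fixed population. Put
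$$k=\lfloor\rho^{-3/4}\rfloor,\qquad\eta=\rho^{1/2},\qquad n_1=n-kh,\qquad n_0=n_1-h .$$
For each tuple of $h$ distinct indices in $\{1,\dots,n_1\}$, compare its score with the replay margin of order $\alpha$ computed from the other $n_0$ of these records. Let $\Psi$ be the proportion of tuples whose score is strictly larger than that margin, and let
$$\gamma=\min\left\{\alpha+\frac{1-\eta}{\eta}(\alpha-\Psi),\ \frac{k}{k+1}\right\}.$$
The margin $\delta^*$ is defined by an independent random choice between two branches:
\begin{itemize}
\item With probability $1-\eta$, it is the replay margin of order $\alpha$ of $X_1,\dots,X_{n_0}$.
\item With probability $\eta$, cut $X_{n_1+1},\dots,X_n$ into $k$ consecutive blocks. Round $(k+1)\gamma$ at random to a neighbouring integer $j$, keeping its mean. Then $\delta^*$ is the $j$-th largest block score.
\end{itemize}

\begin{theo}\label{exact}
For $0<\alpha<1$ there is $\rho_0>0$ with the following property. If $h/n\le\rho_0$, then for every score and all exchangeable records, $\delta^*$ is well defined, finite and of level $\alpha$. If disjoint tuples have different scores almost surely, then
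$$P(R>\delta^*)=\alpha .$$
\end{theo}

\begin{dem}
We have $h/n_0=\rho(1+O(\rho^{1/4}))$. Apply (\ref{twosided}) to a uniform permutation of the fixed values of $X_1,\dots,X_{n_1}$. This shows that $\Psi\le\alpha+3\rho L$ for every sample. Without ties it also shows that $\Psi\ge\alpha-3\rho L$, because the margin is the score of a disjoint tuple.

Since $\rho L/\eta\to0$, we have $\gamma\ge1/(k+1)$ for small $\rho$, and so $1\le j\le k$. Without ties, the minimum defining $\gamma$ is attained by its first term, and
\begin{equation}\label{gamma}
|\gamma-\alpha|\le3\rho^{1/2}L .
\end{equation}

By exchangeability, the first branch is exceeded with probability $E\Psi$. Given $X_1,\dots,X_{n_1}$ and $j$, the $k$ blocks and the future block are exchangeable. So the second branch is exceeded with conditional probability at most $j/(k+1)$, with equality if there are no ties. Therefore
$$P(R>\delta^*)\le(1-\eta)E\Psi+\eta E\gamma\le(1-\eta)E\Psi+\eta\alpha+(1-\eta)(\alpha-E\Psi)=\alpha,$$
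and both inequalities are equalities if there are no ties.
\end{dem}

We now turn to demand b). The level is an average over all possible pasts, while the user of a safety area faces the risk given the actual past. Let the records be i.i.d.\ with law $Q$, and suppose that the score has a continuous law under $Q^h$. Put $T_Q(t)=Q^h(f>t)$.

\begin{defi}
The conditional risk of a margin $\delta$ is $T_Q(\delta)$. Its deviation from the level $\alpha$ is
$${\cal E}_Q(\delta)=\left(E_Q\,(T_Q(\delta)-\alpha)^2\right)^{1/2}.$$
\end{defi}

Let $A_Q=\{f>t\}$, where $T_Q(t)=\alpha$, and define
$$g_Q(x)=\frac1h\sum_{j=1}^hQ^h(A_Q\mid X_j=x)-\alpha,\qquad W(Q)=h\int g_Q^2\,dQ .$$
The function $H_Q=\alpha+\sum_{j\le h}g_Q(X_j)$ is the orthogonal projection of $\UN_{A_Q}$ on the functions of the form $\sum_{j\le h}\psi(X_j)$. Its variance is $W(Q)$. In particular $|g_Q|\le1$ and $W(Q)\le\alpha(1-\alpha)$.

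\begin{theo}\label{efficient}
Fix $0<\alpha<1$ and let $\rho=h/n$ be small enough. Let $Q$ be a law under which the score is continuously distributed, and let
$${\cal N}=\{Q_s=(1+sg_Q)\,Q:\ |s|\le\rho^{2/5}\}.$$
\begin{itemize}
\item[$i$)] The margins $\delta=\hat\delta_{\alpha-2\rho L}$ and $\delta=\delta^*$ satisfy
$$\sup_{Q'\in{\cal N}}{\cal E}_{Q'}(\delta)\le\sqrt{\rho W(Q)}+C\rho^{3/5}.$$
\item[$ii$)] Every margin $\delta$, of any level, and even one designed with knowledge of $Q$, satisfies
$$\sup_{Q'\in{\cal N}}{\cal E}_{Q'}(\delta)\ge\sqrt{\rho W(Q)}-C\rho^{3/5}.$$
\end{itemize}
\end{theo}

\begin{dem}
Write $g=g_Q$, $W=W(Q)$, $a=\rho^{2/5}$ and $G=\sum_{j\le h}g(X_j)$. The density of $Q_s^h$ with respect to $Q^h$ is
$$\Lambda=\prod_{j\le h}(1+sg(X_j))=1+sG+B_s .$$
The three terms are orthogonal under $Q^h$, and $E_QG^2=W$. Hence
\begin{equation}\label{density}
E_QB_s^2=(1+s^2W/h)^h-1-s^2W\le s^4 .
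\end{equation}

$i$) Lemma \ref{bahadur} in the Appendix gives, for every $Q'\in{\cal N}$,
$${\cal E}_{Q'}(\hat\delta_{\alpha-2\rho L})\le\sqrt{\rho W(Q')}+C\rho^{2/3}.$$
It gives the same bound for the first branch of $\delta^*$, since $h/n_0=\rho(1+O(\rho^{1/4}))$.

In the second branch, given $j$, the conditional risk has the law ${\rm Beta}(j,k+1-j)$. Disjoint tuples do not tie, so (\ref{gamma}) holds. The mean square deviation of this branch from $\alpha$ is thus at most $C(1/k+\rho L^2)\le C\rho^{3/4}$. The branch has probability $\rho^{1/2}$, so it adds at most $C\rho^{5/8}$ to ${\cal E}_{Q'}$.

It remains to prove that $W(Q')\le W+C\sqrt a$ for $Q'=Q_s$, because $\sqrt{\rho\sqrt a}=\rho^{3/5}$. Put $Z=\UN_{A_{Q'}}-H_{Q'}$. Then $E_{Q'}Z^2=\alpha(1-\alpha)-W(Q')$. Also $E_{Q'}Z^4\le C$, since $H_{Q'}-\alpha$ is a sum of independent centered terms, bounded by $1$, with total variance at most $1$. Moreover,
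$$E_{Q'}(\Lambda^{-1}-1)^2=E_Q\Lambda^{-1}-1\le(1+2s^2W/h)^h-1\le Ca^2 .$$
By the Cauchy--Schwarz inequality, $E_QZ^2\le E_{Q'}Z^2+Ca$.

The sets $A_Q$ and $A_{Q'}$ are nested. So the $Q^h$-measure of their difference is
$$|Q^h(A_{Q'})-Q_s^h(A_{Q'})|\le E_Q|\Lambda-1|\le Ca .$$
Since $H_Q$ is a projection,
$$\alpha(1-\alpha)-W\le E_Q(\UN_{A_Q}-H_{Q'})^2\le\alpha(1-\alpha)-W(Q')+C\sqrt a,$$
as required.

$ii$) We may assume $W>0$. Put $v=T_Q(\delta)$, which is a statistic, and $z=v-\alpha+sW$. For a fixed value of $\delta$, the sets $\{f>\delta\}$ and $A_Q$ differ by a set of $Q^h$-measure $|v-\alpha|$. Also $E_Q(\UN_{A_Q}G)=W$. Integrating $\Lambda$ over $\{f>\delta\}$ and using (\ref{density}), we get
$$|T_{Q_s}(\delta)-\alpha-z|\le a\sqrt{|v-\alpha|}+a^2\le a\sqrt{|z|+a}+a^2\le\sqrt a\,|z|+3a^{3/2}.$$
Therefore
\begin{equation}\label{reduce}
|T_{Q_s}(\delta)-\alpha|\ge(1-\sqrt a)|z|-3a^{3/2}.
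\end{equation}

Now $z$ is, up to sign, the error of $\alpha-v$ as an estimator of $sW$. Give $s$ the density $a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. The information of the $n$ observations is
$$n\int\frac{g^2}{1+sg}\,dQ\le\frac{W}{\rho(1-a)} .$$
The van Trees inequality \cite{GL} bounds the Bayes risk below by $W^2$ divided by the sum of the prior information and the mean sample information. Thus
$$Ez^2\ge\frac{(1-a)\rho W^2}{W+\pi^2\rho/a^2}\ge(1-a)\rho\,(W-\pi^2\rho^{1/5}).$$
Taking $L^2$ norms in (\ref{reduce}) proves $ii$), since $a^{3/2}=\rho^{3/5}$.
\end{dem}

\begin{rema}
{\rm With disjoint blocks, the conditional risk is a beta variable, and ${\cal E}_Q^2=(\alpha(1-\alpha)+o(1))\rho$ for every score. Replay replaces $\alpha(1-\alpha)$ by $W$.

Consider sums of radii with a fixed continuous law of finite variance, and let $h\to\infty$. Then $W\to\varphi(z_\alpha)^2$, where $\varphi$ is the standard normal density and $z_\alpha$ its upper $\alpha$-quantile. Indeed, take a smooth function $\psi$ of the standardized sum, with $\psi$ and $\psi'$ bounded. By dominated convergence, the variance of its projection tends to $(\int\psi'\varphi)^2=(\int x\psi(x)\varphi(x)dx)^2$. Projections contract $L^2$, so the central limit theorem extends the last expression to indicators.

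Hence, at $\alpha=0.01$ and with $h\to\infty$, $h/n\to0$, disjoint blocks need about $14$ times as much data to reach the precision of $\delta^*$. Both have exact level.}
\end{rema}

\begin{rema}
{\rm Some restriction on $h/n$ is unavoidable. If $N-1$ radii are equal and the remaining one is arbitrarily large, the probability of exceeding any finite margin is, in the limit, at least $h/N$. We have not optimized $\rho_0$ or the exponent $3/5$. For i.i.d.\ radii, Theorems \ref{valid} and \ref{sharp} determine the worst excess over $\beta$ only within a factor $2$.}
\end{rema}

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{kneser}:}
We recall the spectrum of the Kneser graph \cite{lovasz}. For $h\le n$, the functions on the $h$-subsets of a set of $n+h$ elements split into orthogonal spaces $V_0,\dots,V_h$. Averaging over disjoint subsets acts on $V_j$ as multiplication by
$$(-1)^j\binom hj\Big/\binom nj ,$$
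a number of modulus at most $(h/n)^j$. The space $V_0$ consists of the constants. The space $V_1$ consists of the functions $F\mapsto\sum_{i\in F}c_i$ with $\sum_ic_i=0$.

The operator $M$ is the tensor product of these operators over $y$. Let $\phi_y(F)=\sum_{i\in F\cap I_y}c_i$ be the component of $\phi$ of degree one in $I_y$ and degree zero elsewhere. All other nonconstant components have eigenvalues of modulus at most $\rho^2$. Hence
\begin{equation}\label{decomp}
M\phi=u-\rho Z+B,\qquad Z=\sum_y\frac{h_y}{\rho n_y}\,\phi_y,\qquad EB^2\le\rho^4 .
\end{equation}

Put $N_y=n_y+h_y$, and note that $(N_y-1)/n_y\le1+\rho$. For $i\in I_y$, the function $\UN_{\{i\in F\}}$ has only a constant component and a component of degree one in $I_y$. So
$$a\ge1-u\ge E(\phi\mid i\in F)-u=E(\phi_y\mid i\in F)=\frac{n_y}{N_y-1}\,c_i .$$
Thus $c_i\le b:=(1+\rho)a$. Furthermore,
$$E\phi_y^2=\frac{h_yn_y}{N_y(N_y-1)}\sum_{i\in I_y}c_i^2,\qquad\sum_yE\phi_y^2\le u(1-u)\le ua .$$

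The variable $Z$ is a sum of independent samples without replacement. The mean of a convex function of a sample sum does not decrease when sampling is done with replacement \cite[Theorem 4]{H63}. With replacement, $Z$ becomes a sum of independent centered variables, each at most $b$. Their total variance is at most
$$\sum_y\frac{h_y}{N_y}\sum_{i\in I_y}c_i^2\le(1+\rho)ua\le wb^2,\qquad w:=u/a .$$
Bennett's bound for the Laplace transform \cite{bennett} gives, for $s>0$,
$$Ee^{sZ}\le\exp\left(w(e^{sb}-1-sb)\right)\le\exp(we^{sb}).$$
If $t>w$, the choice $e^{sb}=t/w$ yields $P(Z\ge tb)\le(ew/t)^t$. If $t\le w$, this inequality is trivial.

Finally, $P(|B|\ge\rho^{4/3})\le\rho^{4/3}$ by Chebyshev's inequality. By (\ref{decomp}), the event in the lemma implies $Z\ge tb$ or $|B|\ge\rho^{4/3}$. $\quad\Box$

\begin{lem}\label{example}
Let $\ell,m,\lambda$ be as in the proof of Theorem \ref{sharp}, with $\rho=h/n\to0$ and $h\ge\ell$. Consider $N$ numbers, of which $U$ equal $1$, $D$ lie in $(-m,-m+1)$, and the others are $0$. Suppose that the negative ones, together with $1$, are linearly independent over $\mathbb Q$. Let $p(t)$ be the proportion of $h$-subsets with sum at least $t$. Assume that
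$$\rho U\to\lambda,\qquad\rho D\le2\ell^{-4},\qquad p(1)\le\beta-\rho\ell,\qquad p(0+)\ge\beta+\rho\ell .$$
For an $h$-subset $F$, let $\hat p(F)$ be the proportion, among the $h$-subsets disjoint from $F$, of those whose sum is at least that of $F$. Then a uniform $F$ satisfies
$$P(\hat p(F)\le\beta)\ge\beta+(1-\beta-o(1))\rho m .$$
\end{lem}

\begin{dem}
Put $J=U+D$, so that $J=O(1/\rho)=o(n)$. The number of nonzero entries in a uniform $h$-subset is hypergeometric with bounded mean. It has bounded exponential moments of each fixed order, and it exceeds $\ell$ with probability $o(\rho)$.

Fix a subset $F$ with sum $\sigma>0$, containing $i$ ones and $j$ negative entries, with $c:=i+j\le\ell$. Since $\sigma>0$, we have $i>j(m-1)$. Put $t=\min(\sigma,1)$. The subsets with sum at least $t$ form two disjoint families. The family ${\cal A}$ consists of all subsets with a one and no negative entry. The family ${\cal G}$ consists of the others, each of which contains a negative entry. With $M$ as in Lemma \ref{kneser},
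$$\hat p(F)\le M\UN_{\cal A}(F)+M\UN_{\cal G}(F).$$

{\it The family ${\cal A}$.} A uniform $h$-subset of a set of size $N'$ avoids $r$ given points with probability
$$q_{N'}(r)=\prod_{s=0}^{r-1}\left(1-\frac h{N'-s}\right).$$
Thus $P({\cal A})=q_N(D)-q_N(J)$ and $M\UN_{\cal A}(F)=q_n(D-j)-q_n(J-c)$. Corresponding factors of $q_n$ and $q_N$ differ by $O(\rho^2)$, so $q_n(r)=q_N(r)+O(\rho)$ for $r\le J$. We also have
$$q_n(J)\to1-\beta,\qquad q_n(D-j)\le q_n(D)+O(\rho j),\qquad q_n(J-c)\ge(1+c\rho)\,q_n(J).$$
Since $j\le i/(m-1)$ and $m\to\infty$, it follows that
\begin{equation}\label{famA}
M\UN_{\cal A}(F)\le P({\cal A})+O(\rho)-(1-\beta-o(1))\rho i .
\end{equation}

{\it The family ${\cal G}$.} Membership in ${\cal G}$ depends only on which nonzero entries the subset contains. Fix $b\le h$ nonzero entries outside $F$. The probability that they are exactly the nonzero entries of a uniform subset is
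$$\frac{(h)_b}{(n)_b}\prod_{s=0}^{J-c-b-1}\left(1-\frac{h-b}{n-b-s}\right)\qquad\mbox{or}\qquad\frac{(h)_b}{(N)_b}\prod_{s=0}^{J-b-1}\left(1-\frac{h-b}{N-b-s}\right),$$
according as the subset is drawn from the complement of $F$ or from the whole population. Comparing factors, the ratio of the first to the second is at most
$$(1+2\rho)^b(1-2\rho)^{-c}\le e^{3\rho(b+c)}.$$
Now let $b$ denote the number of nonzero entries of a uniform subset of the whole population. Since $P({\cal G})\le\rho D\le2\ell^{-4}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{famG}
M\UN_{\cal G}(F)-P({\cal G})\le P({\cal G})^{1/2}\,\|e^{3\rho(b+c)}-1\|_2=O(\ell^{-2}\rho\ell)=o(\rho).
\end{equation}

{\it Conclusion.} By (\ref{famA}) and (\ref{famG}),
$$\hat p(F)\le p(t)+O(\rho)-(1-\beta-o(1))\rho i .$$
Fix $0<\epsilon<1-\beta$ and put $\beta'=\beta+(1-\beta-\epsilon)\rho m$. Let $\rho$ be small. If $\sigma\ge1$, then $\hat p(F)\le\beta$, because $p(1)\le\beta-\rho\ell$. If $0<\sigma<1$, then $j\ge1$ and hence $i\ge m$. In that case $\hat p(F)\le\beta$ whenever $p(\sigma)\le\beta'$.

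Let $\sigma^*$ be the largest attained sum with $p(\sigma^*)>\beta'$. Since $p(1)\le\beta'<p(0+)$, it lies in $(0,1)$. By linear independence, all subsets with sum $\sigma^*$ contain the same nonempty set of negative entries. Their proportion is therefore at most $h/N\le\rho$.

So the subsets with sum greater than $\sigma^*$ have proportion at least $\beta'-\rho$. All of them satisfy $\hat p\le\beta$, except for a proportion $o(\rho)$ that have more than $\ell$ nonzero entries. Since $m\to\infty$ and $\epsilon$ is arbitrary, the lemma follows.
\end{dem}

The last lemma is a Bahadur representation. For a fixed degree and under smoothness conditions, such representations are classical \cite{CS}. Here the bound is uniform in the degree and in the score.

\begin{lem}\label{bahadur}
Let the records be i.i.d.\ with law $Q$, and let the score have a continuous law. If $\rho=h/n$ is small and $|\beta-\alpha|\le\rho^{2/3}$, then
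$$\Big\|T_Q(\hat\delta_\beta)-\alpha+\rho\sum_{i=1}^ng_Q(X_i)\Big\|_2\le C\rho^{2/3}.$$
In particular, $|{\cal E}_Q(\hat\delta_\beta)-\sqrt{\rho W(Q)}|\le C\rho^{2/3}$.
\end{lem}

\begin{dem}
For each replay, $T_Q(\mbox{score})$ is uniform on $(0,1)$. Let $u+\Delta(u)$ be the proportion of replays for which this variable is at most $u$, and put $v=T_Q(\hat\delta_\beta)$. By the definition of $\hat\delta_\beta$,
\begin{equation}\label{sandwich}
\Delta(v-)\le\beta-v\le\Delta(v).
\end{equation}
Put $w=\rho^{1/3}$ and
$$\Delta^*=\sup_u|\Delta(u)|,\qquad\Theta=\sup_{|u-\alpha|\le w}|\Delta(u)-\Delta(\alpha)| .$$
If $\Delta^*\le w/2$, then (\ref{sandwich}) gives first $|v-\alpha|<w$, and then
$$|v-\alpha+\Delta(\alpha)|\le\Theta+\rho^{2/3}.$$
In every case $|v-\alpha+\Delta(\alpha)|\le2$.

Let $k=\lfloor n/h\rfloor$. For each permutation of $\{1,\dots,n\}$, form $k$ consecutive disjoint tuples. The process $\Delta$ is the average, over the permutations, of the centered empirical distribution functions of these tuples \cite[Section 5]{H63}. Each of these has the law of $F_k(u)-u$, where $F_k$ comes from $k$ independent uniform variables. By Jensen's inequality, the mean of a convex functional of $\Delta$ is at most its mean for $F_k(u)-u$.

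Doob's inequality for the martingale $(F_k(u)-u)/(1-u)$, together with the stationarity of the increments of $F_k$, gives
$$E\Theta^2\le Cw/k\le C\rho^{4/3}.$$
The inequality $P(\sup_u|F_k(u)-u|>x)\le2e^{-2kx^2}$ of \cite{massart} gives $E\exp(k\Delta^{*2})\le3$. Hence $P(\Delta^*>w/2)\le3e^{-kw^2/4}=o(\rho^2)$. We conclude that
$$\|v-\alpha+\Delta(\alpha)\|_2\le C\rho^{2/3}.$$

Finally, $\Delta(\alpha)$ is a centered $U$-statistic whose kernel is the symmetrization of $\UN_{A_Q}$. In Hoeffding's decomposition \cite{H48}, its linear term is $\rho\sum_ig_Q(X_i)$, which has variance $\rho W(Q)$. Its term of degree $j$ has variance $W_j\binom hj/\binom nj\le\rho^jW_j$, where $\sum_jW_j$ is the variance of the kernel and is at most $1$. The terms of degree at least two therefore have total $L^2$ norm at most $\rho$, and the lemma follows.
\end{dem}

\end{document}
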